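# A Short Proof of the A-Priori Error Bound for the Kushner-Stratonovich Monte Carlo Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the error bound of Sarkar, Chowdhury, Venugopal, Vasu and Roy for their Kushner-Stratonovich (KS) Monte Carlo filter. It rests on two elementary estimates, which show that the exact filter and the particles each move by $O(\sqrt{\Delta t})$ in one time step. No convergence theorem for the Euler-Maruyama method and no Markov chain theory is needed. The bound is obtained at every step, with constants independent of both the step size and the ensemble size, and its Hellinger term turns out to be unnecessary. One constant depends on the step number. The original statement does not address this dependence, and an example shows that it cannot be removed: read uniformly over the steps of a fixed time interval, the bound is false.

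## 1. Introduction

Stochastic filtering seeks the conditional law of a hidden process given noisy observations of it. On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},P)$, consider the process and observation models

$$dX_t=b(X_t,t)\,dt+f(X_t,t)\,dB_t, \tag{1.1}$$

$$dY_t=h(X_t,t)\,dt+dW_t,\qquad Y_0=0, \tag{1.2}$$

where $B$ and $W$ are standard $\mathcal F_t$-Brownian motions. With $\mathcal F^Y_t$ denoting the observation filtration, the quantity of interest is

$$\pi_t(\phi)=E[\phi(X_t)\mid\mathcal F_t^Y]. \tag{1.3}$$

Sarkar et al. [1] approximate $\pi_t$ by equally weighted particles, moved by iterated additive updates. Their Theorem 1 bounds the error by a time-discretization term, a sampling term and a Hellinger term for the inner iterations. These are treated, respectively, through the strong order of the Euler-Maruyama (EM) method, a term-by-term comparison of empirical and exact gains, and reversibility and minorization arguments. Sarkar and Roy [2] state a related bound for a modified gain. We know of no other proof of the bound in [1].

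The scheme is close to an ensemble Kalman filter without perturbed observations. Such filters underestimate the posterior variance [3], and ensemble Kalman methods in general do not reproduce the nonlinear filter in the large-ensemble limit [4]. Consistent additive updates use a state-dependent gain; see [5] for a unified account. The closest work in technique is that of Lange and Stannat [6]. They bound the gain by the ensemble spread (their Lemma 5.1) and work with the centred ensemble, from which the observation cancels. Both devices are used here. Our other ingredient is the classical change of measure of filtering theory [7].

The simplification comes from comparing the exact filter and the ensemble with their respective initial values, instead of comparing their dynamics. No intermediate filter then has to be constructed, and sampling error enters only once, at time zero.

Section 2 specifies the algorithm and states the theorem. Section 3 gives two examples that delimit its scope, and Section 4 concludes. The proof, which is independent of the examples, is in Appendix I.

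## 2. Methodology

As in Theorem 1 of [1], the state and the observation are scalar. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p(P)$ norm, and $H=\|h\|$. Let $t_i=i\Delta t$ with $\Delta t=T/M$, and put $\Delta Y_i=Y_{t_{i+1}}-Y_{t_i}$; other increments are written likewise.

The algorithm is the pseudo-code of [1, Section 2]. The ensemble at time $t_i$ is $\xi_i=(\xi_i^1,\dots,\xi_i^N)$. The initial particles $\xi_0^j$ are independent, $\mathcal F_0$-measurable samples from the law of $X_0$.

*Prediction*

Each particle takes an EM step:

$$x_0^j=\xi_i^j+b(\xi_i^j,t_i)\Delta t+f(\xi_i^j,t_i)\Delta B_i^j. \tag{2.1}$$

The simulated increments $\Delta B_i^j\sim\mathcal N(0,\Delta t)$ are $\mathcal F_{t_{i+1}}$-measurable. The vector $(\Delta B_i^j)_j$, the increment $\Delta W_i$ and the $\sigma$-algebra $\mathcal F_{t_i}$ are mutually independent.

*Iterated updates*

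For $x\in\mathbb R^N$ with mean $\bar x$, define the gain

$$G(x)=\frac1N\sum_{j=1}^N(x^j-\bar x)\,h(x^j),$$

where the time argument $t_{i+1}$ of $h$ is suppressed. Select integers $\kappa\ge1$ and $k_{\max}\geq 0$, and annealing parameters $\beta_1,\dots,\beta_{\kappa-1}\ge0$. Put $\gamma_0=1$, $\gamma_k=1+\beta_k$ and $\Gamma=\sum_{k<\kappa}\gamma_k$. The updates are

$$x_{k+1}^j=x_{r(k)}^j+\gamma_kG(x_k)\big(\Delta Y_i-h(x_k^j)\Delta t\big),\qquad 0\le k<\kappa, \tag{2.2}$$

where $r(k)=1$ for $1\le k\le k_{\max}$ and $r(k)=k$ otherwise. The new ensemble and the estimate are

$$\xi_{i+1}=x_\kappa,\qquad \pi^{\prime e}_{i+1}(\phi)=\frac1N\sum_{j=1}^N\phi(\xi_{i+1}^j).$$

Setting $S_0=\emptyset$ and $S_{k+1}=S_{r(k)}\cup\{k\}$, we may unroll Eq. (2.2) as

$$x_k^j=x_0^j+\sum_{l\in S_k}\gamma_lG(x_l)\big(\Delta Y_i-h(x_l^j)\Delta t\big), \tag{2.3}$$

with $0\in S_k\subseteq\{0,\dots,k-1\}$ for $k\ge1$.

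Denote the error by $e_i=\|\pi_{t_i}(\phi)-\pi_i^{\prime e}(\phi)\|_2$. The bound asserted in [1, Eq. (2.12)] is

$$e_{i+1}\le D'\sqrt{\Delta t}+\frac{D''}{\sqrt N}\big(\|\phi\|+\mathcal R\big)+\mathcal H, \tag{2.4}$$

with $D',D''$ independent of $\Delta t$, where

$$\begin{aligned}\mathcal R={}&(3|\Delta Y_{i+1}|+5H)H\|\phi\|+|\Delta Y_{i+1}|\Delta t\,\|L(h\phi)\|\\&+\big(|\Delta Y_{i+1}|\Delta t\,H+(\Delta t)^2H^2+\Delta t\big)\|L\phi\|\\&+\big(|\Delta Y_{i+1}|\Delta t+4(\Delta t)^2H\big)\|\phi\|\,\|Lh\|,\\[2pt] \mathcal H={}&\big(\|\mathbf P^1(x,\phi^2)\|+\|\mathbf P^\kappa(x,\phi^2)\|\big)\,d_{\rm Hell}\big(\mathbf P^1(x,\cdot),\mathbf P^\kappa(x,\cdot)\big).\end{aligned}$$

Here $L$ is the generator of Eq. (1.1) and $\mathbf P^k$ is the transition law of the $k$-th inner iterate. If $D''$ could depend on $N$, the choice $D''=2\sqrt N$ would make (2.4) trivial. We therefore require independence of $N$ as well, as does the appendix of [1].

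***Theorem 1:***

*Let $b$ and $f$ be Lipschitz in $x$, uniformly in $t$, with*

$$|b(x,t)|+|f(x,t)|\le M_2(1+|x|),$$

*and let $h$ be bounded and continuous. Let $\phi$ be bounded and continuously differentiable, and suppose that for some $a\ge0$*

$$|\phi'(x)|\le M_3(1+|x|^a),\qquad E|X_0|^p<\infty,\quad p:=2a+2. \tag{2.5}$$

*Then there is a constant $C$, independent of $i$, $\Delta t$ and $N$, such that*

$$e_{i+1}\le C\,(i+1)\sqrt{\Delta t}+\frac{\|\phi\|}{\sqrt N},\qquad 0\le i<M. \tag{2.6}$$

*In particular, since $\mathcal R,\mathcal H\ge0$, the bound (2.4) holds with $D'=C(i+1)$ and $D''=1$.*

For $\phi\in C_b^2$ in the usual sense, with bounded derivatives, one takes $a=0$. Condition (2.5) is then just the hypothesis $E|X_0|^2<\infty$ of [1]. That paper also allows derivatives of polynomial growth, and its Lemma 1 assumes moments of all orders. This case is covered by $a>0$, and Example 2 shows that second moments alone would not suffice for it.

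## 3. Illustrations

### 3.1 Example 1: A Static Two-State Signal

This example shows that $D'$ must depend on $i$, whatever annealing schedule is selected. Take $b=f=0$, $P(X_0=\pm1)=\tfrac12$ and $T=1/(256\Gamma^2)$. Let $h$ be smooth, with $|h|\le1$ and $h(x)=\operatorname{sign}x$ for $|x|\ge\tfrac12$. Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1$ and $\psi(x)=(|x|-1)^2$ for $\tfrac12\le|x|\le\tfrac32$. All hypotheses of [1] hold, and $\pi_t(\psi)=0$. We claim that

$$E\,\pi_m^{\prime e}(\psi)\ge t_m^2/64\qquad\text{for all }N\ge2,\ M\geq 1,\ m\le M. \tag{3.1}$$

Condition on $\mathcal F_0$. Let $\theta$ be the fraction of particles starting at $+1$, put $q=4\theta(1-\theta)$, and suppose $q>0$. Consider the auxiliary scheme in which $h(x_k^j)$ is replaced by $\xi_0^j$ throughout, including in the gain. Its particles form two clusters, at $u$ (started from $+1$) and $v$ (started from $-1$). In terms of the gap $d=u-v$, its gain is $qd/2$. Within a time step, Eq. (2.3) thus gives

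$$d_k=d_0-q\Delta t\sum_{l\in S_k}\gamma_ld_l.$$

Since $\Gamma\Delta t\le1$, induction yields $0\le d_k\le d_0$. Since $0\in S_\kappa$, it follows that $d_\kappa\le(1-q\Delta t)d_0$. The gap at time $t_m$ therefore satisfies

$$d\le2e^{-qt_m}\le2-qt_m. \tag{3.2}$$

All the gains are $\mathcal F_0$-measurable and lie in $[0,1]$. Hence

$$x_k^j=\xi_i^j+g_{i,k}(\Delta Y_i-\xi_0^j\Delta t)$$

with $\mathcal F_0$-measurable coefficients $g_{i,k}\in[0,\Gamma]$. Let $\mathcal A$ be the event that

$$\max_{n\le M}\Big|\sum_{i<n}g_{i,\kappa}\Delta W_i\Big|\le\frac18\qquad\text{and}\qquad\max_{i<M}\Gamma|\Delta W_i|\le\frac18.$$

Each condition fails with conditional probability at most $64\Gamma^2T=\tfrac14$: the first by Kolmogorov's inequality, the second by Chebyshev's inequality and a union bound. Thus $P(\mathcal A\mid\mathcal F_0)\ge\tfrac12$.

On $\mathcal A$, every inner iterate of particle $j$ lies within $\tfrac14+2\Gamma T<\tfrac12$ of $\xi_0^j$, so that $h(x_k^j)=\xi_0^j$. The auxiliary and actual schemes therefore coincide on $\mathcal A$. There, by (3.2),

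$$\pi_m^{\prime e}(\psi)=\theta(u-1)^2+(1-\theta)(v+1)^2\ge\theta(1-\theta)(2-d)^2\ge q^3t_m^2/4.$$

Consequently $E[\pi_m^{\prime e}(\psi)\mid\mathcal F_0]\ge q^3t_m^2/8$, which is also true when $q=0$. As $Eq=1-1/N\ge\tfrac12$, Jensen's inequality proves (3.1).

Now take $\phi=\varepsilon\psi$ with $\varepsilon=T^2/512$, and $\Delta t=T/(i+1)$. By (3.1), $e_{i+1}\ge\varepsilon T^2/64$. On the other hand, $\mathcal H\le4\varepsilon^2=\varepsilon T^2/128$ for any probability kernels $\mathbf P^k$, and $\mathcal R$ is finite because $L=0$. Letting $N\to\infty$ in (2.4) gives

$$D'\ge\frac{\varepsilon T^{3/2}}{128}\sqrt{i+1}. \tag{3.3}$$

So (2.4) cannot hold with constants independent of $i$, $\Delta t$ and $N$ together. Changing the factor in front of the Hellinger distance would not help, since that distance vanishes for $\kappa=1$.

### 3.2 Example 2: A Heavy-Tailed Initial Law

Take $b=f=0$, $h=\tanh$ and $\kappa=1$. Let $P(X_0=n)$ be proportional to $n^{-4}$ for integers $n\ge2$, so that $E|X_0|^2<\infty$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-1,1)$, and set

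$$\phi(x)=\sum_{n\ge2}\chi\big(n^6(x-n)\big).$$

This function is bounded, its derivatives grow polynomially, and $\pi_t(\phi)=1$.

As $N\to\infty$, the first gain converges almost surely to $g=\operatorname{Cov}(X_0,h(X_0))>0$. Write $\xi=\xi_0^1$ and $\delta=g(\Delta Y_0-h(\xi)\Delta t)$, the initial sample being drawn independently of $(X,Y)$. Exchangeability and bounded convergence give

$$\liminf_{N\to\infty}e_1\ge E[1-\phi(\xi+\delta)].$$

The event $\{\sqrt{\Delta t}\le\Delta W_0\le2\sqrt{\Delta t}\}$ is independent of $\xi$ and has a fixed positive probability. On it, $g\sqrt{\Delta t}/2\le\delta\le\tfrac12$ for small $\Delta t$. If also $\xi^{-6}\le g\sqrt{\Delta t}/2$, an event with probability of order $(\Delta t)^{1/4}$, then $\phi(\xi+\delta)=0$. Hence $\liminf_Ne_1\ge c(\Delta t)^{1/4}$ for some $c>0$. Since $L=0$ and $\mathcal H=0$, this contradicts (2.4) already at $i=0$.

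## 4. Conclusions

The a-priori bound of [1] follows from the mean-square continuity of the exact filter and a displacement estimate for the particles. The argument needs no derivatives of $h$ and removes the terms $\mathcal R$ and $\mathcal H$. It also makes clear that the bound controls a fixed number of steps as $\Delta t\to0$. The bound does not give convergence at a fixed positive time, and Example 1 shows that such convergence can fail. The worst-case growth of $D'$ lies between $\sqrt{i+1}$ and $i+1$; we have not determined its exact order.

## Appendix I

**Proof of Theorem 1**

Constants below depend only on $T,H,\Gamma,M_2,M_3,a,\|\phi\|$ and $\|X_0\|_p$. Put $m=i+1$. By the triangle inequality,

$$e_m\le\|\pi_{t_m}(\phi)-\pi_0(\phi)\|_2+e_0+\|\pi_m^{\prime e}(\phi)-\pi_0^{\prime e}(\phi)\|_2. \tag{A1}$$

The initial particles are independent with law $\pi_0$, so $e_0\le\|\phi\|/\sqrt N$. The other two terms are the subject of the two lemmas below.

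We use the standard moment estimate for an SDE with Lipschitz coefficients of linear growth [8, Section 2.4]: if $p\ge2$ and $E|X_0|^p<\infty$, then

$$\|X_t\|_p\le C_0,\qquad\|X_t-X_s\|_p\le C_0\sqrt{t-s},\qquad0\le s\le t\le T. \tag{A2}$$

Also, since $a/p+1/p=1/2$, the mean value theorem and Hölder's inequality give, for any $Z,Z'\in L^p$,

$$\|\phi(Z)-\phi(Z')\|_2\le M_3\big(1+\|Z\|_p^a+\|Z'\|_p^a\big)\|Z-Z'\|_p. \tag{A3}$$

*Lemma 1:*

For $0\le s\le t\le T$, one has $\|\pi_t(\phi)-\pi_s(\phi)\|_2\le C_1\sqrt{t-s}$.

*Proof:*

Put $U=\phi(X_s)-\pi_s(\phi)$ and $V=E[U\mid\mathcal F_t^Y]$, so that

$$\pi_t(\phi)-\pi_s(\phi)=E[\phi(X_t)-\phi(X_s)\mid\mathcal F_t^Y]+V.$$

The first term is $O(\sqrt{t-s})$ in $L^2$, by (A2) and (A3). For the second, define $dQ=\Lambda\,dP$ with

$$\Lambda=\exp\Big(-\int_s^th(X_r,r)\,dW_r-\frac12\int_s^th(X_r,r)^2\,dr\Big).$$

As $h$ is bounded, $Q$ is a probability measure that agrees with $P$ on $\mathcal F_s$, and $E\Lambda^2\le e^{H^2(t-s)}$. By Girsanov's theorem, the increments of $Y$ over $[s,t]$ are independent of $\mathcal F_s$ under $Q$. Hence $E_Q[U\mid\mathcal F_t^Y]=E[U\mid\mathcal F_s^Y]=0$, and so $E[UV\Lambda]=0$. Therefore

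$$\|V\|_2^2=E[UV]=E[UV(1-\Lambda)]\le2\|\phi\|\,\|V\|_2\,\big(e^{H^2(t-s)}-1\big)^{1/2},$$

which gives $\|V\|_2=O(\sqrt{t-s})$. □

For a random ensemble $x$, write $\|x\|_*=\max_j\|x^j\|_p$.

*Lemma 2:*

At every step, $\|\xi_{i+1}-\xi_i\|_*\le K(1+\|\xi_i\|_*)\sqrt{\Delta t}$.

*Proof:*

Let $c_p$ be the $L^p$ norm of a standard normal variable. Eq. (2.1) gives

$$\|x_0-\xi_i\|_*\le K_1(1+\|\xi_i\|_*)\sqrt{\Delta t},\qquad K_1=M_2(\sqrt T+c_p). \tag{A4}$$

The spread $\sigma(x)=\big(N^{-1}\sum_j(x^j-\bar x)^2\big)^{1/2}$ is a seminorm on $\mathbb R^N$ that vanishes on constant vectors. The vector $(h(x^j))_j$ has spread at most $H$, and $|G(x)|\le H\sigma(x)$ by the Cauchy-Schwarz inequality. The terms containing $\Delta Y_i$ in Eq. (2.3) are the same for all particles, so

$$\sigma(x_k)\le\sigma(x_0)+H^2\Delta t\sum_{l<k}\gamma_l\,\sigma(x_l).$$

By induction, $\sigma(x_k)\le\sigma(x_0)\prod_{l<k}(1+\gamma_lH^2\Delta t)\le e^{\Gamma H^2T}\sigma(x_0)$. Returning to Eq. (2.3) and using $|\Delta Y_i|\le|\Delta W_i|+H\Delta t$, we obtain

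$$|x_\kappa^j-x_0^j|\le\Gamma He^{\Gamma H^2T}\,\sigma(x_0)\,\big(|\Delta W_i|+2H\Delta t\big).$$

Now $\Delta W_i$ is independent of $x_0$, and $\|\sigma(x_0)\|_p\le\|x_0\|_*$ because $\sigma(x)^p\le N^{-1}\sum_j|x^j|^p$. Thus

$$\|x_\kappa-x_0\|_*\le K_2\|x_0\|_*\sqrt{\Delta t},\qquad K_2=\Gamma He^{\Gamma H^2T}(c_p+2H\sqrt T). \tag{A5}$$

Adding (A4) and (A5) proves the lemma with $K=K_1+K_2(1+K_1\sqrt T)$. □

*Completion of the proof*

If $m\sqrt{\Delta t}>1$, then $e_m\le2\|\phi\|\le2\|\phi\|\,m\sqrt{\Delta t}$. Otherwise, Lemma 2 shows that for all $l\le m$

$$1+\|\xi_l\|_*\le(1+K\sqrt{\Delta t})^l(1+\|X_0\|_p)\le R:=e^K(1+\|X_0\|_p).$$

Summing Lemma 2 over the steps then gives $\|\xi_m-\xi_0\|_*\le KR\,m\sqrt{\Delta t}$. Apply (A3) to each particle, and insert the result and Lemma 1 into (A1):

$$e_m\le C_1\sqrt{m\Delta t}+\frac{\|\phi\|}{\sqrt N}+M_3(1+2R^a)KR\,m\sqrt{\Delta t}.$$

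Since $\sqrt m\le m$, the bound (2.6) holds in both cases with $C=2\|\phi\|+C_1+M_3(1+2R^a)KR$. This proves **Theorem 1**. □
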